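\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=26mm]{geometry}
\setlist[enumerate]{label=\rm(\roman*),itemsep=1pt}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\XX}{\mathcal X}
\newcommand{\FF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\ox}{\overline{x}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

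\begin{document}

\title{\sffamily Recovery Rates of Iterations on the Affine Hull of Orbits:\\
A Kraft Inequality and Optimal Mean Value Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A nonexpansive operator is applied repeatedly to an affine combination,
with prescribed coefficients, of the past iterates. Errors and changes in
the operator stop at an unknown time. How small a residual can be
guaranteed $n$ iterations later? The Krasnosel'ski\u\i--Mann method
guarantees $O(1/\sqrt n)$, and Halpern's method guarantees no decay. We
prove that a decreasing sequence $(r_n)$ is, up to a constant, the guarantee
of some stable scheme if and only if $\sum 1/(n^2r_n)<+\infty$. Necessity
holds for time-varying coefficients of arbitrary sign and uses only plane
rotations. Sufficiency holds in every normed space, by a mean value method
with logarithmic storage. In particular, no prescribed scheme recovers at
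the rate $1/n$, although an adaptive one does.
\end{abstract}

\section{Introduction}

A fixed point algorithm need not apply its operator to the latest iterate.
Mann \cite{Mann53} applied it to a weighted mean of the past iterates, and
inertial methods apply it to an extrapolated point. Combettes and Glaudin
\cite{CG17}, building on \cite{CP02}, placed both ideas in one recursion,
whose single-layer form is
\begin{equation}
\label{e:cg}
x_{n+1}=\ox_n+\lambda_n\big(T_n\ox_n+e_n-\ox_n\big),\quad\text{where}\quad
\ox_n=\sum_{j=0}^n\mu_{n,j}x_j\quad\text{and}\quad\sum_{j=0}^n\mu_{n,j}=1.
\end{equation}
They studied the convergence of its orbits. The present paper is about what
the array $(\mu_{n,j})$ can do for their speed.

Suppose first that $e_n\equiv0$ and that $T_n\equiv T$ is a nonexpansive
operator with a fixed point. The Krasnosel'ski\u\i--Mann method
$x_{n+1}=(x_n+Tx_n)/2$ gives $\|x_n-Tx_n\|=O(1/\sqrt n)$ in every normed
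space \cite{BB96,CSV14}. Halpern's method \cite{Halp67}, that is,
\begin{equation}
\label{e:halpern}
x_{n+1}=T\ox_n,\quad\text{where}\quad\ox_n=b_nx_0+(1-b_n)x_n
\quad\text{and}\quad b_n\to0,
\end{equation}
gives $O(1/n)$ for suitable weights \cite{Lied21,SS17}. No mean value
method has a better order \cite{CC23}. In Hilbert spaces, the weights
$b_n=1/(n+1)$ are exactly optimal among all deterministic algorithms,
including adaptive ones \cite{PR22}, and no other method with prescribed
coefficients is exactly optimal at every iteration \cite{YRG25}.

These estimates count from iteration $0$, and the speed of
\eqref{e:halpern} depends on its weights counting from the same origin. In
\eqref{e:cg}, however, the operators may vary and errors may occur. Suppose
that these disturbances end at some iteration $t$, for instance because a
step size is no longer being tuned or the data no longer change. The array
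was chosen without knowledge of $t$. What does it guarantee at iteration
$t+n$? The Krasnosel'ski\u\i--Mann method keeps its rate. For large $t$,
Halpern's method is close to $x_{n+1}=Tx_n$, and it guarantees nothing
uniformly in $t$ (Example~\ref{ex:classical}). We ask how much of the
acceleration can be kept.

\begin{definition}
\label{d:1}
A \emph{scheme} consists of a real array $(\mu_{n,j})_{n\in\NN,0\leq j\leq n}$
whose rows sum to $1$ and a real sequence $(\lambda_n)_{n\in\NN}$. Let $\XX$
be a real normed space, let $T\colon\XX\to\XX$, and let $t\in\NN$. A
\emph{$t$-orbit} of $T$ is a sequence $(x_n)_{n\in\NN}$ in $\XX$, with
$x_0,\ldots,x_t$ arbitrary, such that
\begin{equation}
\label{e:orbit}
(\forall n\geq t)\quad x_{n+1}=\ox_n+\lambda_n(T\ox_n-\ox_n),
\quad\text{where}\quad\ox_n=\sum_{j=0}^n\mu_{n,j}x_j.
\end{equation}
The \emph{recovery rate} of the scheme is
\begin{equation}
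\rho_n=\sup\|x_{t+n}-Tx_{t+n}\|,
\end{equation}
where the supremum is over all $\XX$, all nonexpansive $T$, all
$x\in\Fix T$, all $t\in\NN$, and all $t$-orbits with
$\max_{j\leq t}\|x_j-x\|\leq1$. We write $\rho_n^\circ$ for the same
supremum restricted to rotations of the Euclidean plane about $x=0$, and
$\Lambda_n$ for the supremum of $\max_{j\leq t+n}\|x_j\|$ over this
restricted class. The scheme is \emph{stable} if $\sup_n\Lambda_n<+\infty$.
It is a \emph{mean value scheme} if its array is nonnegative and
$(\lambda_n)_{n\in\NN}$ lies in $[0,1]$; in that case $\Lambda_n\equiv1$.
\end{definition}

When no $\lambda_n$ vanishes, the $t$-orbits of $T$ are exactly the orbits
of \eqref{e:cg} in which $T_n=T$ and $e_n=0$ for $n\geq t$. For linear maps,
Epperlein and Wirth \cite{EW26} study the stability of Mann's process
started at an arbitrary time from an arbitrary past, in a sense that is not
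uniform in the starting time. Residual bounds for the
Krasnosel'ski\u\i--Mann method with errors are found in \cite{BCP19}. For
recovery rates, we know of no published upper bound of smaller order than
$1/\sqrt n$, and of no lower bound beyond the order $1/n$ that comes from
$t=0$.

\begin{problem}
\label{prob:1}
Find all decreasing sequences $(r_n)_{n\geq1}$ in $\left]0,+\infty\right[$
for which some stable scheme satisfies $\sup_{n\geq1}\rho_n/r_n<+\infty$.
\end{problem}

We show that the answer is
\begin{equation}
\label{e:test}
\sum_{n\geq1}\frac{1}{n^2r_n}<+\infty,
\end{equation}
and that stability need not be assumed when $(nr_n)_{n\geq1}$ is increasing.
Thus $(\ln n)^{1+\varepsilon}/n$ is attainable for every $\varepsilon>0$,
while no scheme at all attains $(\ln n)/n$. Behind \eqref{e:test} is an
analogue of Kraft's inequality for prefix codes. A scheme has a bounded
budget to divide among the dyadic time scales, and a share $p_i$ buys a
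residual of order $1/(p_i2^i)$ after $2^i$ iterations, and nothing better.
The following algorithm realizes any division of the budget.

\begin{algorithm}
\label{algo:1}
Let $(p_i)_{i\in\NN}$ be nonnegative numbers with $\sum_ip_i\leq1$. For
$i\in\NN$, let $\ell_i$ be the largest power of $2$ not exceeding
$\max\{1,2^{i-1}p_{i+2}\}$. For $u\geq1$, let $2^{\nu(u)}$ be the largest
power of $2$ dividing $u$, and define the \emph{blocks}
\begin{equation}
I_0=\{0\}\quad\text{and}\quad I_u=\{u,u+1,\ldots,u+\ell_{\nu(u)}-1\}.
\end{equation}
Call $u$ an \emph{ancestor} of $n$ if $n\in I_u\smallsetminus\{u\}$. An
integer with no ancestor is a \emph{root}. Any other integer is a
\emph{child} of its largest ancestor, and the children of $u$ are numbered
in increasing order. If $n$ is a root, set $\mu_{n,j}=\delta_{n,j}$. If $n$
is the $k$th child of $u$, set
\begin{equation}
\label{e:array}
\mu_{n,j}=
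\begin{cases}
\mu_{u,j},&\text{if}\;\;j<u;\\
2\mu_{u,u}/(k+2),&\text{if}\;\;j=u;\\
0,&\text{if}\;\;u<j<n;\\
k\mu_{u,u}/(k+2),&\text{if}\;\;j=n.
\end{cases}
\end{equation}
Take $\lambda_n\equiv1$, so that the iteration is $x_{n+1}=T\ox_n$.
\end{algorithm}

\begin{remark}
Several ingredients come from earlier work.
\begin{enumerate}
\item
On each block, Algorithm~\ref{algo:1} performs a Halpern run anchored at
$x_u$, which is paused while shorter runs take place inside it. The weights
$2/(k+2)$ and the recursion for a single run are those of \cite{SS17}.
Recursive bounds on the distances between Mann iterates are developed in
\cite{BB96,BCC22,CC23,CSV14}.
\item
Several anchors are used at once in recursive regularization
\cite{Alle18,CL24}. Schedules governed by $\nu$ appear in the universal
restart strategy of \cite{LSZ93} and, as lifetimes of experts, in online
learning in changing environments \cite{HS09}.
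\item
Testing a method on linear operators, where it becomes a family of
polynomials, is classical. Our lower bound couples the polynomials of
different time scales. The resulting summation over scales is in the spirit
of Beurling's minimum principle \cite{Beur65}, which we do not use.
\end{enumerate}
\end{remark}

Section~\ref{sec:2} collects five lemmas. Section~\ref{sec:3} proves the
Kraft inequality, analyzes Algorithm~\ref{algo:1}, and solves
Problem~\ref{prob:1}. Section~\ref{sec:4} treats classical schemes, operator
splitting, and adaptive weights.

\medskip\noindent
{\bfseries Notation.} $\NN=\{0,1,\ldots\}$, $\ii$ is the imaginary unit,
$\delta_{n,j}$ is the Kronecker symbol, and $1/(+\infty)=0$. ``Increasing''
and ``decreasing'' are meant in the wide sense. We set
$D=\{w\in\CC\mid|w|<1,\ \re w>0\}$.

\section{Preliminary results}
\label{sec:2}

The first two lemmas concern the half-disc $D$. The only tool from potential
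theory that we need is the maximum principle: a subharmonic function that is
bounded above on a bounded plane domain, and whose upper limit is at most
$0$ at all but finitely many boundary points, is at most $0$
\cite[Section~3.6]{Rans95}.

\begin{lemma}
\label{l:two}
Let $a\in\RR$, let $b\geq0$, and let $v$ be upper semicontinuous on
$\overline D$ and subharmonic on $D$. Suppose that $v\leq a$ on $[-\ii,\ii]$
and $v\leq a+b$ on $\overline D$. Then $v(w)\leq a+2b\re w$ for every
$w\in\overline D$ with $|w|\leq1/2$.
\end{lemma}
\begin{proof}
The function
\begin{equation}
H(w)=\frac2\pi\arg\frac{1+\ii w}{1-\ii w}
=\frac2\pi\arctan\frac{2\re w}{1-|w|^2}
\end{equation}
is bounded and harmonic on $D$. It tends to $0$ on the open diameter and to
$1$ on the open arc. Hence $v\leq a+bH$. If $|w|\leq1/2$, then
$H(w)\leq16\re w/(3\pi)\leq2\re w$.
\end{proof}

\begin{lemma}
\label{l:green}
Let $h\in\left]0,1/10\right]$ and set
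$\Sigma_h=\{h+\ii y\mid1/4\leq y\leq3/8\}$. Then $1/4<|a|<1/2$ for every
$a\in\Sigma_h$, and there is a continuous function
$G\colon\overline D\to[0,h]$ which is harmonic on $D\smallsetminus\Sigma_h$,
vanishes on $\partial D$, and satisfies $G(w)\geq2^{-8}h\re w$ for
$|w|\leq1/2$.
\end{lemma}
\begin{proof}
The first claim is clear. For $a\in\Sigma_h$ and $w\in\overline D$, set
$\xi=\re w$ and consider the Green function
\begin{equation}
g(w,a)=\ln\bigg|\frac{(w+\overline a)(1-\overline aw)}{(w-a)(1+aw)}\bigg|
=\frac12\ln\bigg(1+\frac{4h\xi(1-|a|^2)(1-|w|^2)}{|w-a|^2|1+aw|^2}\bigg).
\end{equation}
The two expressions agree because
$|w+\overline a|^2-|w-a|^2=|1+aw|^2-|1-\overline aw|^2=4h\xi$ and
$|1-\overline aw|^2-|w-a|^2=(1-|a|^2)(1-|w|^2)$. Set
$G(w)=(2\pi)^{-1}\int_{1/4}^{3/8}g(w,h+\ii y)\,dy$. This function is
nonnegative, harmonic off $\Sigma_h$, and zero on $\partial D$. It is
continuous, since the logarithmic potential of a segment is. From
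$g(w,a)\leq\ln|(w+\overline a)/(w-a)|$ we get
\begin{equation}
G(w)\leq\frac1{4\pi}\int_{\RR}\ln\frac{(\xi+h)^2+y^2}{(\xi-h)^2+y^2}\,dy
=\min\{\xi,h\}\leq h.
\end{equation}
If $|w|\leq1/2$, then $g(w,a)\geq\frac12\ln(1+h\xi)\geq h\xi/4$, and so
$G(w)\geq h\xi/(64\pi)\geq2^{-8}h\xi$.
\end{proof}

We next describe the action of a scheme on rotations. Identify the plane
with $\CC$. Fix $t\in\NN$ and points $x_0,\ldots,x_t$ in the closed unit
disc, and run \eqref{e:orbit} with $T$ equal to multiplication by $e^z$,
where $z\in\CC$. Then $x_{t+n}=P(e^z)$ for a polynomial $P$ of degree at most
$n$. Let $\FF_n$ be the set of functions $z\mapsto P(e^z)$ obtained as $t$
and $x_0,\ldots,x_t$ vary.

\begin{lemma}
\label{l:rot}
For every scheme and every $n\in\NN$, the following hold:
\begin{enumerate}
\item
\label{l:roti}
Let $f\in\FF_n$. Then $|f(z)|\leq\Lambda_ne^{n\re z}$ if $\re z\geq0$, and
$|(1-e^z)f(z)|\leq\rho_n^\circ$ if $\re z\leq0$.
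\item
\label{l:rotii}
Some $f\in\FF_n$ satisfies $f(0)=1$.
\item
\label{l:rotiii}
Let $z\in\CC$ and $s\geq1$, and suppose that $|g(z)|\leq1$ for every
$g\in\FF_s$. Then every $f\in\FF_n$ satisfies
$|f(z)|\leq\max_{k\leq s}\sup_{g\in\FF_k}|g(z)|$.
\item
\label{l:rotiv}
If $n\geq1$, then $n\rho_n^\circ\geq1/2$ and
$\Lambda_n\leq2\max_{1\leq k\leq n}k\rho_k^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:roti}: Both bounds hold by definition when $\re z=0$. Apply the
maximum modulus principle on the unit disc to $\zeta^nP(1/\zeta)$ and to
$(1-\zeta)P(\zeta)$.

\ref{l:rotii}: Take $x_0=\cdots=x_t=1$.

\ref{l:rotiii}: A $t$-orbit is also a $t'$-orbit for every $t'\geq t$. By
homogeneity, the hypothesis gives $|x_{t'+s}|\leq\max_{j\leq t'}|x_j|$ for
every $t'\geq t$. By induction, the whole orbit is bounded by
$\max_{j<t+s}|x_j|$. Since $\FF_0$ contains the constant $1$, the claim
follows.

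\ref{l:rotiv}: Let $k\geq1$ and let $P$ correspond to an element of $\FF_k$.
The polynomial $Q(\zeta)=(1-\zeta)P(\zeta)$ has degree at most $k+1$ and is
bounded by $\rho_k^\circ$ on the closed unit disc. By Bernstein's inequality,
$|Q'|\leq(k+1)\rho_k^\circ$ there. As $Q(1)=0$, we obtain
$|P|\leq(k+1)\rho_k^\circ\leq2k\rho_k^\circ$ on the closed unit disc.
Together with \ref{l:rotii}, this gives both claims.
\end{proof}

The last two lemmas serve to analyze Algorithm~\ref{algo:1}. The first one
shows that, if the columns of a nonnegative array decrease, then progress
once made is never lost.

\begin{lemma}
\label{l:psi}
Consider a mean value scheme with $\lambda_n\equiv1$ and
$\mu_{n,j}\leq\mu_{n-1,j}$ whenever $j<n$. Let $(x_n)_{n\in\NN}$ be a
$t$-orbit of a nonexpansive operator $T$, and set
$\Psi_n=\sum_{j=0}^n\mu_{n,j}\|x_{n+1}-x_j\|$. Then, for every $n>t$,
\begin{equation}
\label{e:incr}
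\|x_{n+1}-x_n\|\leq\sum_{j<n}(\mu_{n-1,j}-\mu_{n,j})\|x_n-x_j\|
\leq\Psi_{n-1}.
\end{equation}
Moreover, $\Psi_n\leq\Psi_{n-1}$ and
$\|x_n-Tx_n\|\leq\|x_n-\ox_{n-1}\|\leq\Psi_{n-1}$.
\end{lemma}
\begin{proof}
We have $\ox_n-\ox_{n-1}=\sum_{j<n}(\mu_{n-1,j}-\mu_{n,j})(x_n-x_j)$, and
\eqref{e:incr} follows by nonexpansiveness. Its first inequality yields
$\Psi_n\leq\|x_{n+1}-x_n\|+\sum_{j<n}\mu_{n,j}\|x_n-x_j\|\leq\Psi_{n-1}$.
The last assertion follows from $x_n=T\ox_{n-1}$ and the triangle
inequality.
\end{proof}

\begin{lemma}
\label{l:tree}
In Algorithm~\ref{algo:1}, let $u\geq1$, set $\ell=\ell_{\nu(u)}$, and let
$n_1<\cdots<n_K$ be the children of $u$. Then the following hold:
\begin{enumerate}
\item
\label{l:treei}
The blocks $I_{n_1},\ldots,I_{n_K}$ partition $I_u\smallsetminus\{u\}$, and
the blocks of the roots partition $\NN$.
\item
\label{l:treeii}
If $n\in I_{n_k}$, then $k\geq(n-u)/2$. Every interval of integers
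$J\subset I_u\smallsetminus\{u\}$ contains at least
$|J|/2-\sum_{2^i<\ell}\ell_i$ children of $u$.
\item
\label{l:treeiii}
If $n\in I_u$ and $j<u$, then $\mu_{n,j}=\mu_{u,j}$. The scheme satisfies the
assumptions of Lemma~\ref{l:psi}.
\item
\label{l:treeiv}
Row $u$ has at most $\log_2(u+1)$ nonzero entries, and
$1-\mu_{u,u}\leq8/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
By construction,
\begin{equation}
\label{e:budget}
\sum_{i\in\NN}\frac{\ell_i-1}{2^i}\leq\frac12
\quad\text{and}\quad(\forall i\in\NN)\quad\ell_i\leq2^i.
\end{equation}

\ref{l:treei}: The length of $I_u$ is a power of $2$ that divides $u$. Hence
the blocks are dyadic intervals, and any two of them are nested or disjoint.
The blocks of the children of $u$ are the maximal blocks strictly contained
in $I_u$, and those of the roots are the maximal blocks.

\ref{l:treeii}: Let $1\leq m<\ell$. An element of $\{u+1,\ldots,u+m\}$ that is
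not a child of $u$ lies in $I_{u+d}\smallsetminus\{u+d\}$ for some
$d\in\{1,\ldots,m\}$, and $\nu(u+d)=\nu(d)$. At most $m/2^i$ such $d$ satisfy
$\nu(d)=i$. By \eqref{e:budget}, there are therefore at most $m/2$ such
elements. Taking $m=n-u$ gives the first claim. For the second, the union of
the sets $I_v\smallsetminus\{v\}$ with $\nu(v)=i$ has period $2^{i+1}$ and
$\ell_i-1$ elements per period. It thus meets $J$ in at most
$(\ell_i-1)(|J|/2^{i+1}+1)$ points. Sum over the $i$ with $2^i<\ell$.

\ref{l:treeiii}: By induction from \eqref{e:array}, the rows are probability
vectors. The first claim also follows by induction, because the largest
ancestor of an element of $I_u\smallsetminus\{u\}$ lies in $I_u$. We compare
rows $n-1$ and $n$. If $n$ is a root, then $\mu_{n,j}=0$ for $j<n$. If
$n=n_k$, then $n-1=u$ when $k=1$, and $n-1\in I_{n_{k-1}}$ when $k>1$. In both
cases,
\begin{equation}
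\label{e:before}
\mu_{n_k-1,u}=\frac{2\mu_{u,u}}{k+1}\quad\text{and}\quad
(\forall j<u)\quad\mu_{n_k-1,j}=\mu_{u,j}.
\end{equation}
Comparison with \eqref{e:array} shows that the columns decrease.

\ref{l:treeiv}: Row $u$ is supported on $u$ and its ancestors. An ancestor $v$
is positive and satisfies $0<u-v<2^{\nu(v)}$. It is therefore obtained by
deleting the $q$ lowest ones in the binary expansion of $u$, for some
$q\geq1$. This gives the first claim, and also $u-v\geq2^{\nu(u)+q-1}$. By
\eqref{e:array}, $\mu_{u,u}$ is the product over the ancestors $v$ of
$1-2/(k_v+2)$, where $k_v$ is the rank of the child of $v$ whose block
contains $u$. By \ref{l:treeii}, $k_v\geq(u-v)/2$. Hence
$1-\mu_{u,u}\leq\sum_v4/(u-v)\leq8/2^{\nu(u)}\leq8/\ell$.
\end{proof}

\section{Asymptotic behavior of recovery rates}
\label{sec:3}

Our main result is the Kraft inequality. It makes no assumption on the sign,
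size, or regularity of the coefficients. We have not tried to optimize the
constant.

\begin{theorem}
\label{t:kraft}
Consider an arbitrary scheme and, for every $n\geq1$, set
$\omega_n=\max\{n\rho_n^\circ,\Lambda_n\}$. Then
\begin{equation}
\label{e:kraft}
\sum_{n\geq1}\frac1{n\omega_n}\leq
\sum_{i\in\NN}\;\max_{2^i\leq n<2^{i+1}}\frac1{\omega_n}\leq2^{29}.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality is clear. The sequence $(\Lambda_n)_{n\in\NN}$ increases
from $\Lambda_0=1$, so we may assume that $\Lambda_1<+\infty$. Then
$\Lambda_n\leq\Lambda_1^n$ and $\rho_n^\circ\leq2\Lambda_n$ are finite. Set
$B_n=1+\ln\Lambda_n$ and, for $s\geq1$, set
$\varepsilon_s=\omega_s/s\geq\rho_s^\circ$. For $\theta\in\left]0,1\right]$,
let $c(\theta)$ be the smallest $c\geq0$ such that
\begin{equation}
\label{e:c}
(\forall n\in\NN)(\forall f\in\FF_n)(\forall z\in\theta\overline D)\quad
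\ln|f(z)|\leq B_n+cn\re z.
\end{equation}
The function $c(\cdot)$ is increasing, and it is at most $1$ by
Lemma~\ref{l:rot}\ref{l:roti}. It is the budget that remains at scale
$\theta$: on $\theta\overline D$, the elements of $\FF_n$ grow as if their
degree were $c(\theta)n$. We shall show that a small residual requires some
budget (Step~2) and also consumes some (Step~3).

\emph{Step 1: The residual bound off the imaginary axis.}
We have $|1-e^z|\geq|z|/2$ if $|z|\leq1/2$ or $z\in[-\ii,\ii]$. At such
points, Lemma~\ref{l:rot}\ref{l:roti} gives
\begin{equation}
\label{e:left}
(\forall f\in\FF_s)\quad\re z\leq0\quad\Rightarrow\quad
|zf(z)|\leq2\varepsilon_s.
\end{equation}
Let $s\geq1$, $\theta\in\left]0,1\right]$, and $L\geq0$ satisfy
$2\varepsilon_s\leq\theta e^{-L}$, and let $f\in\FF_s$. The function
$w\mapsto\ln|wf(\theta w)|-c(\theta)s\theta\re w$ is at most $B_s$ on
$\overline D$ by \eqref{e:c}, and at most $-L$ on $[-\ii,\ii]$ by
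\eqref{e:left}. Lemma~\ref{l:two} therefore yields, for $w\in\overline D$ with
$|w|\leq1/2$,
\begin{equation}
\label{e:right}
|wf(\theta w)|\leq
\exp\Big(-L+\big(c(\theta)s\theta+2B_s+2L\big)\re w\Big).
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}
\label{e:need}
2^9B_s\varepsilon_s\leq\theta\leq1\quad\Rightarrow\quad
c(\theta)\geq\frac1{8\omega_s}.
\end{equation}
Since $c(\cdot)$ is increasing, we may take $\theta=2^9B_s\varepsilon_s$. Set
$L=\ln(2^8B_s)$, so that $2\varepsilon_s=\theta e^{-L}$ and $L\leq6B_s$.
Choose $f\in\FF_s$ with $f(0)=1$. We bound $f$ on the circle
$|z|=8\varepsilon_s$, whose radius is less than $\theta/2$, using
\eqref{e:left} on its left half and \eqref{e:right} on its right half. The
maximum modulus principle gives
\begin{equation}
1\leq\frac14\exp\bigg(8c(\theta)\omega_s+\frac{B_s+L}{32B_s}\bigg)
\leq\frac14\exp\bigg(8c(\theta)\omega_s+\frac7{32}\bigg).
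\end{equation}
As $\ln4-7/32>1$, this proves \eqref{e:need}.

\emph{Step 3.} We claim that
\begin{equation}
\label{e:spend}
2^6\varepsilon_s\leq\theta\leq1\quad\Rightarrow\quad
c(\theta/16)\leq
\bigg(1-\frac{2^{-8}}{c(\theta)s\theta+10B_s}\bigg)c(\theta).
\end{equation}
Write $c=c(\theta)$, set $h=1/(cs\theta+10B_s)\leq1/10$, and let $\Sigma_h$
and $G$ be as in Lemma~\ref{l:green}. We apply \eqref{e:right} with $L=\ln32$.
Since $2B_s+2L\leq10B_s$, it shows that $|g(\theta w)|\leq4e/32<1$ for every
$g\in\FF_s$ and every $w\in\Sigma_h$.

Now let $n\in\NN$ and $f\in\FF_n$. We use \eqref{e:c} if $n\leq s$, and
Lemma~\ref{l:rot}\ref{l:rotiii} followed by \eqref{e:c} if $n>s$. In both
cases,
\begin{equation}
\label{e:slit}
(\forall w\in\Sigma_h)\quad
\ln|f(\theta w)|\leq B_{\min\{n,s\}}+cs\theta h\leq B_n+1.
\end{equation}
Thus the term linear in $n$ in \eqref{e:c} is absent on $\theta\Sigma_h$. To
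carry this gain to a neighborhood of $0$, set
\begin{equation}
v(w)=\ln|f(\theta w)|-cn\theta\big(\re w-G(w)\big).
\end{equation}
This function is upper semicontinuous on $\overline D$ and subharmonic on
$D\smallsetminus\Sigma_h$. We have $v\leq B_n$ on $\partial D$ by \eqref{e:c}.
On $\Sigma_h$, we have $G\leq h=\re w$, and so $v\leq B_n+1$ by
\eqref{e:slit}. Hence $v\leq B_n+1$ on $\overline D$. In addition,
$v\leq\ln\Lambda_n=B_n-1$ on $[-\ii,\ii]$. Since $\overline D/4$ does not meet
$\Sigma_h$, Lemma~\ref{l:two} applies to $v(\cdot/4)$ with $a=B_n-1$ and $b=2$.
For $w\in\overline D/16$, it gives $v(w)\leq B_n-1+16\re w\leq B_n$, and
therefore
\begin{equation}
\ln|f(\theta w)|\leq B_n+(1-2^{-8}h)\,cn\re(\theta w).
\end{equation}
As $n$ and $f$ are arbitrary, \eqref{e:spend} follows.

\emph{Step 4: Summation over the scales.}
Set $\theta_j=16^{-j}$ and $c_j=c(\theta_j)$, so that $(c_j)_{j\in\NN}$ is a
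decreasing sequence in $[0,1]$. Say that $s\geq1$ \emph{occupies}
$(j,k)\in\NN^2$ if
\begin{equation}
\theta_{j+1}<2^6\varepsilon_s\leq\theta_j\quad\text{and}\quad
2^k\leq\omega_s<2^{k+1}.
\end{equation}
In this case,
\begin{equation}
\label{e:occ}
2^{k+6}\leq s\theta_j<2^{k+11},\quad B_s\leq k+2,\quad\text{and}\quad
2^9B_s\varepsilon_s\leq8(k+2)\theta_j\leq16^{k+1}\theta_j.
\end{equation}
By \eqref{e:spend} and \eqref{e:need}, every occupied pair $(j,k)$ satisfies
\begin{equation}
\label{e:both}
c_j-c_{j+1}\geq\frac{2^{-8}c_j}{2^{k+11}c_j+10(k+2)}
\quad\text{and}\quad
c_{j'}\geq2^{-k-4}\quad\text{for}\quad0\leq j'\leq j-k-1.
\end{equation}
We bound the sum of $2^{-k}$ over the occupied pairs by splitting them into
two classes.

The first class consists of the pairs with $c_j\geq(k+2)2^{-k}$. For these,
\eqref{e:both} gives $2^{-k}\leq2^{20}(c_j-c_{j+1})$. A sum of distinct powers
of $2$ is at most twice its largest term. Hence the pairs with a given $j$
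contribute at most $2^{21}(c_j-c_{j+1})$, and the class contributes at most
$2^{21}$.

For the remaining pairs, \eqref{e:both} gives
$c_{j+1}\leq(1-2^{-20}/(k+2))c_j$. Fix $k$, and let $(j_1,k),\ldots,(j_m,k)$
be such pairs, with $j_1<\cdots<j_m$ and $m\geq k+2$. Since
$j_{m-k-1}\leq j_m-k-1$,
\begin{equation}
2^{-k-4}\leq c_{j_{m-k-1}}\leq(k+2)2^{-k}
\exp\bigg(-\frac{m-k-2}{2^{20}(k+2)}\bigg).
\end{equation}
Because $\ln(16(k+2))\leq2(k+2)$, it follows that $m\leq2^{22}(k+2)^2$. The
second class thus contributes at most
$2^{22}\sum_{k\in\NN}(k+2)^22^{-k}=44\cdot2^{21}$.

Finally, let $s_i$ minimize $\omega_n$ over $2^i\leq n<2^{i+1}$. If
$2^6\varepsilon_{s_i}>1$, then $1/\omega_{s_i}<2^{6-i}$. Otherwise, $s_i$
occupies a pair $(j,k)$ and $1/\omega_{s_i}\leq2^{-k}$. By \eqref{e:occ}, at
most five values of $i$ lead to the same pair. We conclude that
$\sum_i1/\omega_{s_i}\leq2^7+5\cdot45\cdot2^{21}\leq2^{29}$.
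\end{proof}

The converse is provided by Algorithm~\ref{algo:1}.

\begin{theorem}
\label{t:algo}
Consider Algorithm~\ref{algo:1}. Let $T$ be a nonexpansive operator on a real
normed space $\XX$, let $x\in\Fix T$, let $(x_n)_{n\in\NN}$ be a $t$-orbit of
$T$, and set $R=\max_{j\leq t}\|x_j-x\|$. Then the following hold:
\begin{enumerate}
\item
\label{t:algoi}
For every $i\in\NN$ with $p_i>0$ and every $n\geq2^i$,
\begin{equation}
\label{e:rate}
\|x_{t+n}-Tx_{t+n}\|\leq\|x_{t+n}-\ox_{t+n-1}\|\leq\frac{2^9R}{2^ip_i}.
\end{equation}
\item
\label{t:algoii}
If $\XX$ is a Hilbert space and $\sup_i2^ip_i=+\infty$, then
$(x_n)_{n\in\NN}$ converges weakly to a point in $\Fix T$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $R>0$. The orbit stays in the closed ball of center $x$
and radius $R$, so its diameter is at most $2R$. Let $\Psi_n$ be as in
Lemma~\ref{l:psi}. Fix $u\geq\max\{t,1\}$, use the notation of
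Lemma~\ref{l:tree}, and set
\begin{equation}
(\forall n\in I_u)\quad\psi_n=\sum_{u<j\leq n}\mu_{n,j}\|x_{n+1}-x_j\|.
\end{equation}
Then $\psi_u=0$. If $n\in I_{n_k}\smallsetminus\{n_k\}$, then rows $n-1$ and
$n$ agree in the columns $j\leq u$, and \eqref{e:incr} gives
\begin{equation}
\psi_n\leq\|x_{n+1}-x_n\|+\sum_{u<j<n}\mu_{n,j}\|x_n-x_j\|\leq\psi_{n-1}.
\end{equation}
If $n=n_k$, then \eqref{e:array}, \eqref{e:incr}, and \eqref{e:before} give
\begin{equation}
\psi_n=\mu_{n,n}\|x_{n+1}-x_n\|
\leq\frac{k}{k+2}\bigg(\psi_{n-1}+\frac{4R}{(k+1)(k+2)}\bigg).
\end{equation}
Since $k(k+3)\leq(k+1)(k+2)$, induction on $k$ shows that
$\psi_n\leq4R/(k+2)$ on $I_{n_k}$. On that block, the columns $j\leq u$ carry
a total weight of at most $2/(k+2)+1-\mu_{u,u}$. Using
Lemma~\ref{l:tree}\ref{l:treeii}, and $\Psi_u\leq2R$ for $n=u$, we obtain
\begin{equation}
\label{e:block}
(\forall n\in I_u)\quad\Psi_n\leq\frac{16R}{n-u+4}+2R(1-\mu_{u,u}).
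\end{equation}

\ref{t:algoi}: By Lemma~\ref{l:psi}, it suffices to bound $\Psi_{t+n-1}$. For
$i\leq1$, the bound $2R$ is enough. For $i\geq2$, choose $u$ with
$\nu(u)=i-2$ and $t\leq u<t+2^{i-1}$. Then $\ell=\ell_{i-2}\geq2^{i-4}p_i$ and
$u+\ell\leq t+n$. Lemma~\ref{l:psi}, \eqref{e:block}, and
Lemma~\ref{l:tree}\ref{l:treeiv} yield
$\Psi_{t+n-1}\leq\Psi_{u+\ell-1}\leq32R/\ell\leq2^{9-i}R/p_i$.

\ref{t:algoii}: By \ref{t:algoi}, $x_n-Tx_n\to0$. From now on, $u$ ranges over
the roots that are at least $\max\{t,1\}$. The next root after $u$ is
$u+\ell$. Since the columns decrease, $\mu_{n,j}=0$ for $j<u\leq n$. Hence, by
induction,
\begin{equation}
\label{e:fejer}
(\forall y\in\XX)(\forall n\geq u)\quad
\|x_n-y\|\leq\|x_u-y\|+(n-u)\|y-Ty\|.
\end{equation}
In particular, the subsequence $(x_u)$ is Fej\'er monotone with respect to
$\Fix T$. Its weak sequential cluster points lie in $\Fix T$ by
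demiclosedness, so it converges weakly to a fixed point
\cite[Corollary~4.28 and Theorem~5.5]{BC17}. It remains to prove that
$\max_{n\in I_u}\|x_n-x_u\|\to0$. Along roots for which $\ell$ stays bounded,
this follows from \eqref{e:fejer} with $y=x_u$. We may thus restrict attention
to a sequence of roots along which $\ell\to+\infty$.

Let $\varepsilon\in\left]0,1\right[$. We first show that
\begin{equation}
\label{e:late}
\max_{u+\varepsilon\ell\leq n\leq u+\ell}\|x_n-x_u\|\to0.
\end{equation}
If not, there is $\eta>0$ such that, for infinitely many of these roots, some
$m$ in this range satisfies $\|x_m-x_u\|\geq2\eta$. Since $\mu_{u,u}=1$,
\eqref{e:incr} and \eqref{e:block} give
$\|x_{n+1}-x_n\|\leq32R/(\varepsilon\ell)$ for
$u+\varepsilon\ell/2\leq n\leq u+\ell$. Set
$\delta=\min\{\varepsilon/2,\varepsilon\eta/(32R)\}$. Then
$\|x_j-x_u\|\geq\eta$ on $J=\NN\cap\left[m-\delta\ell,m\right[$. By
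\eqref{e:budget}, $\ell_i/2^i\to0$, and so $\sum_{2^i<\ell}\ell_i=o(\ell)$.
Lemma~\ref{l:tree}\ref{l:treeii} then shows that, for large $\ell$, $J$
contains at least $\delta\ell/3$ of the blocks $I_{n_k}$.

Set $b_k=2/(k+2)$, $n_{K+1}=u+\ell$, and $d_n=\|x_u-x\|^2-\|x_n-x\|^2$, which
is nonnegative for $n\geq u$. If $n\in I_{n_k}$, then row $n$ puts the weight
$b_k$ on $u$ and the rest on $\{n_k,\ldots,n\}$. Since
$\|x_{n+1}-x\|^2\leq\|\ox_n-x\|^2=\sum_j\mu_{n,j}\|x_j-x\|^2-
\sum_{j<j'}\mu_{n,j}\mu_{n,j'}\|x_j-x_{j'}\|^2$, we get
\begin{equation}
\label{e:deficit}
d_{n+1}\geq\sum_{j=n_k}^n\mu_{n,j}\big(d_j+b_k\|x_j-x_u\|^2\big).
\end{equation}
By induction, $d_j\geq(1-b_k)^{j-n_k}d_{n_k}$ on $I_{n_k}$. Applying
\eqref{e:deficit} once more, at $n=n_{k+1}-1$, gives
\begin{equation}
d_{n_{k+1}}\geq(1-b_k)^{n_{k+1}-n_k}
\Big(d_{n_k}+b_k\min_{j\in I_{n_k}}\|x_j-x_u\|^2\Big).
\end{equation}
If $n_k\geq u+\varepsilon\ell/2$, then
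$1/\ell\leq b_k\leq8/(\varepsilon\ell)$. Iterating over these $k$, we find
that, for large $\ell$,
$d_{u+\ell}\geq(1-8/(\varepsilon\ell))^\ell\delta\eta^2/3$. The right-hand
side has a positive limit. But $d_{u+\ell}\to0$, because $\|x_u-x\|$ converges
along the roots. This contradiction proves \eqref{e:late}.

Finally, take $y=x_{u+\ell}$ in \eqref{e:fejer}. By \eqref{e:block},
$\|y-Ty\|\leq\Psi_{u+\ell-1}\leq16R/\ell$. Hence
$\|x_n-x_u\|\leq2\|x_{u+\ell}-x_u\|+16R\varepsilon$ for
$u\leq n\leq u+\varepsilon\ell$. Together with \eqref{e:late}, this gives
$\limsup\max_{n\in I_u}\|x_n-x_u\|\leq16R\varepsilon$, and $\varepsilon$ is
arbitrary.
\end{proof}

We can now solve Problem~\ref{prob:1}. The answer is the same for plane
rotations as for all nonexpansive operators on normed spaces, and it is the
same on the affine hull of the orbit as on its convex hull.

\begin{corollary}
\label{c:1}
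Let $(r_n)_{n\geq1}$ be a decreasing sequence in $\left]0,+\infty\right[$.
Then the following are equivalent:
\begin{enumerate}
\item
\label{c:1i}
$\sum_{n\geq1}1/(n^2r_n)<+\infty$.
\item
\label{c:1ii}
Some mean value scheme, with at most $\log_2(n+1)$ nonzero entries in each
row $n\geq1$, satisfies $\sup_{n\geq1}\rho_n/r_n<+\infty$.
\item
\label{c:1iii}
Some stable scheme satisfies $\sup_{n\geq1}\rho_n^\circ/r_n<+\infty$.
\end{enumerate}
If $(nr_n)_{n\geq1}$ is increasing, the word ``stable'' can be deleted from
\ref{c:1iii}.
\end{corollary}
\begin{proof}
\ref{c:1i}$\Rightarrow$\ref{c:1ii}: Since
$\sum_{2^i\leq n<2^{i+1}}1/(n^2r_n)\geq1/(2^{i+2}r_{2^i})$, the number
$\sigma=\sum_{i\in\NN}1/(2^ir_{2^{i+1}})$ is finite. Use
Algorithm~\ref{algo:1} with $p_i=1/(\sigma2^ir_{2^{i+1}})$. For
$2^i\leq n<2^{i+1}$, \eqref{e:rate} gives
$\rho_n\leq2^9\sigma r_{2^{i+1}}\leq2^9\sigma r_n$. The bound on the number of
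entries is Lemma~\ref{l:tree}\ref{l:treeiv}.

\ref{c:1ii}$\Rightarrow$\ref{c:1iii}: Mean value schemes are stable, and
$\rho_n^\circ\leq\rho_n$.

\ref{c:1iii}$\Rightarrow$\ref{c:1i}: Suppose that $\rho_n^\circ\leq Cr_n$ for
every $n\geq1$. By Lemma~\ref{l:rot}\ref{l:rotiv},
$\omega_n\leq2\Lambda_nn\rho_n^\circ\leq2C\Lambda_nnr_n$. If $(nr_n)_{n\geq1}$
is increasing, the same lemma gives $\omega_n\leq2Cnr_n$ without stability. In
both cases, \ref{c:1i} follows from \eqref{e:kraft}.
\end{proof}

The second corollary gives the cost of serving finitely many time scales.

\begin{corollary}
\label{c:2}
The following hold:
\begin{enumerate}
\item
\label{c:2i}
Let $N\geq2$. The infimum of $\max_{1\leq n\leq N}n\rho_n$ over all schemes
lies between $2^{-30}\log_2N$ and $2^{10}(1+\log_2N)$.
\item
\label{c:2ii}
Let $s_1,\ldots,s_m$ be positive integers with $s_{j+1}\geq2s_j$. The infimum
of $\max_{1\leq j\leq m}s_j\rho_{s_j}$ over the mean value schemes lies
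between $2^{-30}m$ and $2^{10}m$.
\item
\label{c:2iii}
Every stable scheme satisfies $n\rho_n^\circ\to+\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, take $(p_i)_{i\in\NN}$ uniform on the set of those $i$
for which $\left[2^i,2^{i+1}\right[$ contains one of the integers concerned,
and use \eqref{e:rate}. The other assertions follow from \eqref{e:kraft} and
Lemma~\ref{l:rot}\ref{l:rotiv}. In \ref{c:2i}, we have
$\omega_{2^i}\leq2\max_{1\leq n\leq N}n\rho_n$ whenever $2^i\leq N$. In
\ref{c:2ii} and \ref{c:2iii}, we have $\omega_n\leq2\Lambda_nn\rho_n^\circ$.
\end{proof}

\begin{remark}
We do not know whether stability can be deleted from
Corollary~\ref{c:1}\ref{c:1iii} for every decreasing sequence. Note also that
Theorem~\ref{t:kraft} uses the freedom of the points $x_0,\ldots,x_t$, through
Lemma~\ref{l:rot}\ref{l:rotiii}. We make no claim about guarantees restricted
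to special pasts, such as constant ones.
\end{remark}

\section{Examples and Applications}
\label{sec:4}

We begin with the schemes mentioned in the Introduction.

\begin{example}
\label{ex:classical}
Suppose that $\sum_{j<n}|\mu_{n,j}|\to0$ and $\lambda_n\to\lambda\in\RR$. Then
$\rho_n^\circ\geq1/\sqrt n$ for every $n\geq1$, and $\rho_n^\circ\geq2$ if
$\lambda=1$. In particular, $\rho_n\equiv2$ for Halpern's method with weights
in $[0,1]$, and $1/\sqrt n\leq\rho_n\leq4/\sqrt{\pi n}$ for the
Krasnosel'ski\u\i--Mann method with $\lambda_n\equiv1/2$.
\end{example}
\begin{proof}
Let $|\zeta|=1$, let $T$ be multiplication by $\zeta$, and take
$x_0=\cdots=x_t=1$. By induction on $n$, $x_{t+n}\to(1-\lambda+\lambda\zeta)^n$
as $t\to+\infty$. Hence
\begin{equation}
\rho_n^\circ\geq|1-\zeta|\big(1-\lambda(1-\lambda)|1-\zeta|^2\big)^{n/2}.
\end{equation}
If $\lambda=1$, take $\zeta=-1$. In general, take $|1-\zeta|^2=2/n$ and use
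$\lambda(1-\lambda)\leq1/4$ and $(1-1/(2n))^n\geq1/2$. Mean value schemes
satisfy $\rho_n\leq2$. The last bound is the estimate
$\|x_n-Tx_n\|\leq\operatorname{diam}(C)/\sqrt{\pi n\lambda(1-\lambda)}$ of
\cite{CSV14} for a nonexpansive self-map of a bounded convex set $C$, applied
to a unit ball centered at a fixed point.
\end{proof}

\begin{example}
Let $\varepsilon>0$. With $p_i$ proportional to $(i+1)^{-1-\varepsilon}$,
Algorithm~\ref{algo:1} has $\rho_n=O((\ln n)^{1+\varepsilon}/n)$. Since its
columns decrease, an iterate whose weight has vanished is never needed again,
and so it stores $O(\ln n)$ vectors at iteration $n$. On the other hand, by
Corollary~\ref{c:1}, there is no scheme, stable or not, and no constant $C$
such that $\rho_n^\circ\leq C(1+\ln n)/n$ for every $n\geq1$.
\end{example}

A mean value Peaceman--Rachford method is proposed in \cite[Section~4]{CG17},
with a fixed step size and without a rate. With the array of
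Algorithm~\ref{algo:1}, the step size can be tuned in any manner for any finite
time, and a nearly optimal rate follows without a restart.

\begin{proposition}
Let $A$ and $B$ be maximally monotone operators on a real Hilbert space such
that $A+B$ has a zero, and write $J_M=(\mathrm{Id}+M)^{-1}$. Let
$(\gamma_n)_{n\in\NN}$ be positive numbers with $\gamma_n=\gamma$ for $n\geq t$,
and set $T=(2J_{\gamma A}-\mathrm{Id})(2J_{\gamma B}-\mathrm{Id})$. Form
$\ox_n$ as in Algorithm~\ref{algo:1} with $p_i=1/((i+1)(i+2))$, and iterate
\begin{equation}
y_n=J_{\gamma_nB}\ox_n,\qquad z_n=J_{\gamma_nA}(2y_n-\ox_n),\qquad
x_{n+1}=\ox_n+2(z_n-y_n).
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly to a point whose image under
$J_{\gamma B}$ is a zero of $A+B$. Moreover, $(y_n-z_n)/\gamma\in Az_n+By_n$ for
$n\geq t$, and
\begin{equation}
(\forall x\in\Fix T)(\forall n\geq1)\quad
\|y_{t+n-1}-z_{t+n-1}\|\leq\frac{2^9(2+\log_2n)^2}{n}
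\max_{j\leq t}\|x_j-x\|.
\end{equation}
\end{proposition}
\begin{proof}
The operator $T$ is nonexpansive, and $J_{\gamma B}(\Fix T)$ is the set of
zeros of $A+B$ \cite[Proposition~26.1(iii)]{BC17}. The sequence
$(x_n)_{n\in\NN}$ is a $t$-orbit of $T$. For $n\geq t$, the inclusion is the
sum of $(\ox_n-y_n)/\gamma\in By_n$ and $(2y_n-\ox_n-z_n)/\gamma\in Az_n$. The
other claims follow from Theorem~\ref{t:algo} with $i=\lfloor\log_2n\rfloor$.
\end{proof}

Finally, we allow the weights to depend on the orbit. The rule below is the
adaptive anchoring of \cite{HXDM24,SPR23}, with a positive part added to cope
with an arbitrary past. The computation is essentially theirs, and we include
it to show that it does not depend on the starting time.

\begin{proposition}
\label{p:adaptive}
Let $T$ be a nonexpansive operator on a real Hilbert space, let $x\in\Fix T$,
and let $(x_n)_{n\in\NN}$ be a sequence in that space. Set $\ox_0=x_0$ and, for
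$n\geq1$, set $g_n=\ox_{n-1}-x_n$. If $g_n=0$, set $\ox_n=x_n$. Otherwise, set
\begin{equation}
\alpha_n=1+\frac{2\scal{g_n}{x_0-\ox_{n-1}}}{\|g_n\|^2},\quad
\alpha_n^+=\max\{\alpha_n,0\},\quad\text{and}\quad
\ox_n=\frac{x_0+\alpha_n^+x_n}{1+\alpha_n^+}.
\end{equation}
Suppose that $x_{n+1}=T\ox_n$ for every $n\geq t$. Then
$\|x_{t+n}-Tx_{t+n}\|\leq2\|x_0-x\|/(n-1)$ for every $n\geq2$.
\end{proposition}
\begin{proof}
Let $n>t$, so that $g_n=\ox_{n-1}-T\ox_{n-1}$. If $g_n=0$, the sequence stays
at a fixed point from $x_n$ on. We therefore consider only the indices before
this happens, and we claim that $\alpha_{n+1}\geq\alpha_n^++1$. If
$\alpha_n\leq0$, then $\ox_n=x_0$ and $\alpha_{n+1}=1$. If $\alpha_n>0$, then
$d=\ox_n-\ox_{n-1}$ satisfies
\begin{equation}
d=\frac{x_0-\ox_{n-1}-\alpha_ng_n}{1+\alpha_n}=\frac{x_0-\ox_n}{\alpha_n}-g_n.
\end{equation}
Hence $2\scal{g_n}{d}=-\|g_n\|^2$ and
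$2\scal{g_{n+1}}{d}=(\alpha_{n+1}-1)\|g_{n+1}\|^2/\alpha_n-2\scal{g_{n+1}}{g_n}$.
Nonexpansiveness gives $\|g_{n+1}-g_n\|^2\leq2\scal{g_{n+1}-g_n}{d}$, which
reduces to $\alpha_{n+1}-1\geq\alpha_n$. This proves the claim, and so
$\alpha_n\geq n-t-1$ for $n\geq t+2$. Nonexpansiveness also gives
$\|g_n\|^2\leq2\scal{g_n}{\ox_{n-1}-x}$, whence
$\alpha_n\|g_n\|^2\leq2\scal{g_n}{x_0-x}$. Thus, for $n\geq t+2$,
$\|x_n-Tx_n\|\leq\|g_n\|\leq2\|x_0-x\|/(n-t-1)$.
\end{proof}

\begin{remark}
When $t=0$, adaptivity does not improve the worst-case residual in Hilbert
spaces \cite{PR22}. When $t$ is unknown, it improves even its order.
Proposition~\ref{p:adaptive} gives the rate $1/n$, whereas by
Theorem~\ref{t:kraft} and Lemma~\ref{l:rot}\ref{l:rotiv} every prescribed
scheme loses, on plane rotations, a factor of order at least $\ln N$ at some
$n\leq N$.
\end{remark}

\end{document}
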